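# The sampling threshold for ptychography with fixed shift length and integrating detector pixels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study ptychography in $n$ dimensions with one known illumination, shift length $p$, and a detector with $K^n$ integrating pixels. The illumination is supported on a box whose sides are multiples of $p$ and at least $3p$, and its mutual intensity has no zeros at distances below $3p$. It may be partially coherent or move during the exposure. For $K\neq 2p$ and sufficiently large periodic objects, we prove that almost every object is determined up to a global phase if and only if $K^n>2p^n$. This threshold does not depend on the size of the illumination. For $n\ge 2$, it also governs the interior of a large non-periodic scan.**

## I. INTRODUCTION

### A. Phase retrieval in ptychography

A ptychographic experiment moves a mask $m$, supported on a finite set $\Omega\subset\mathbb Z^n$, across an object $x$ in steps of length $p$. At position $\ell\in\mathbb Z^n$ it produces the diffraction pattern

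$$I_\ell(\omega)=\Big|\sum_{a\in\Omega}m_a\,x_{a+\ell p}\,e^{-2\pi \mathrm i\langle\omega,a\rangle}\Big|^2,\qquad \omega\in\mathbb R^n/\mathbb Z^n. \tag{I.1}$$

The question is how coarse the scan and the detector can be if the data are to determine $x$ up to a global phase.

For $p=1$, Block Phase Retrieval [2], [3] recovers a band of the matrix $xx^*$ from a linear system. Melnyk, Filbir and Krahmer [1] and Preskitt and Saab [4] extended this method to $p>1$. For $n=1$ and masks of length $\delta$, it needs at least $p(2\delta-p)$ measurements per shift [1], while one pattern has only $2\delta-1$ real degrees of freedom. The guarantees of [1] therefore use several designed masks, and the mask of an actual experiment is left there as a goal.

For a single mask, uniqueness from oversampled patterns was shown in [5], [6]. The closest result to ours is due to Bendory, Cheng and Edidin [7]. For $n=1$ and a generic mask, they determine a generic object from $4p-1$ point samples per shift, together with $2\delta-1$ samples at each of two initial shifts. For unstructured generic measurements, two intensities per complex unknown suffice [8], and for rank-one measurements this is the exact minimum [9].

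Experiments suggest a much more general principle. Edo et al. [10] observed that the sampling requirement of ptychography is independent of the illumination size. Batey et al. [11] reconstructed objects from large integrating detector pixels by exploiting a fine scan. Such measurements are neither generic nor of rank one, and we know of no earlier proof of this principle. We prove it, with the exact threshold, for the illuminations and large scans described next.

### B. Measurements with fixed shift length and integrating pixels

Write $[N]_0:=\{0,\dots,N-1\}$, and let $|\cdot|$ be the maximum norm on $\mathbb Z^n$. We describe the illumination by its mutual intensity, a positive semidefinite matrix $W\in\mathbb C^{\Omega\times\Omega}$, and set

$$I_\ell(\omega)=\sum_{a,b\in\Omega}W_{ab}\,x_{a+\ell p}\,\overline{x_{b+\ell p}}\;e^{-2\pi \mathrm i\langle\omega,a-b\rangle}.$$

The choice $W=mm^*$ gives (I.1). We call $W$ *admissible* if

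- $\Omega=[\delta_1]_0\times\dots\times[\delta_n]_0$, where $p$ divides each $\delta_i$ and $\delta_i\ge 3p$;
- $W_{ab}\ne0$ for all $a,b\in\Omega$ with $|a-b|<3p$.

For $n=1$, the conditions on the support length are those of [1, Theorem II.2]. We put $\delta:=\max_i\delta_i$ and call $\Omega_\ell:=\ell p+\Omega$ the *window* at $\ell$.

The detector divides the frequency domain into $K^n$ equal pixels and records

$$y_{\ell,j}(x)=\int_{j/K+[-\frac1{2K},\frac1{2K}]^n}I_\ell(\omega)\,d\omega,\qquad j\in[K]_0^n. \tag{I.2}$$

The number $K$ may be much smaller than $\delta$.

In a *periodic scan*, as in [1], the object is indexed by $\mathbb Z_d^n$, where $d\geq\delta$ is a multiple of $p$, and $\ell$ runs through $\mathbb Z_{d/p}^n$. In a *finite scan*, $\ell$ runs through a finite set $\mathcal L\subset\mathbb Z^n$, and the object is unknown on the whole union of the windows.

### C. Recovery method

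Given noisy data $y=y(x_0)+\eta$, we consider any least squares solution

$$x\in\operatorname*{argmin}_{x'}\|y(x')-y\|_2. \tag{I.3}$$

We make no claim about the cost of computing it.

Each new scan position adds a block of $p^n$ unknowns. Extending a reconstruction in this way goes back to [14] and is used in [7], but it needs a known starting region, which the data (I.2) do not directly provide. Our proof avoids this in two steps.

First, we compare the boundary of a large region with its volume, in the spirit of Moore's Garden of Eden argument [15]. This shows that a perturbation which preserves the data to first order also preserves the data of certain truncated windows, although these were never measured. The truncated windows force the perturbation to be a change of phase.

Second, we compare the derivatives of the measurement map at two solutions, as in the theory of global rigidity [16]. The two solutions turn out to be related by a linear symmetry, and we classify these symmetries.

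## II. RESULTS

Throughout, $R_0:=10\,n\,\delta^{n+1}$, and "almost every" refers to Lebesgue measure.

### A. General recovery guarantees

**Theorem II.1.** *Let $W$ be admissible, $K^n>2p^n$ and $K\ne2p$.*

*(a) Consider a periodic scan with $d\ge R_0$. Almost every $x_0$ is determined by $y(x_0)$ up to a global phase. Moreover, for almost every $x_0$ there is a constant $C$, depending on $x_0$ and on the setup, such that for every $\eta$ each solution of (I.3) satisfies*

$$\min_{\theta\in[0,2\pi]}\|x_0-e^{\mathrm i\theta}x\|_2\le C\|\eta\|_2 .$$

*(b) Let $n\ge2$ and consider a finite scan $\mathcal L$. Call $\ell$ interior if $\mathcal L$ contains every $\ell'$ with $p|\ell'-\ell|\le R_0$. For almost every $x_0$, each $x$ with $y(x)=y(x_0)$ equals $e^{\mathrm i\theta_\ell}x_0$ on $\Omega_\ell$ for every interior $\ell$. The phases of overlapping interior windows agree.*

The illumination need not be random or generic, and no part of the object is assumed known. For $n=1$, the theorem uses $2p+1$ measurements per shift from one illumination, compared with the $p(2\delta-p)$ required for linear inversion.

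### B. Sharpness

**Theorem II.2.** *Let $W$ be admissible and $K^n<2p^n$. In every periodic scan, almost no object is determined up to a global phase. If $\mathcal L$ is a sufficiently large cube, almost no object is determined up to a phase on the union of the interior windows.*

Equality $K^n=2p^n$ occurs only for $n=1$ and $K=2p$. Thus, for $K\ne2p$ and large scans, the sampling condition is exactly

$$\text{shift length}\times\text{detector pixel pitch}=p/K<2^{-1/n}.$$

The exception $K=2p$ cannot simply be dropped. For $p=1$, $K=2$ and real $W$, the objects $x$ and $\bar x$ give the same data in every dimension.

### C. Admissible illuminations

*1) A single coherent mask:* Let $\Omega$ be a box as in Section I-B. Then $W=mm^*$ is admissible for every mask without zeros on $\Omega$. This includes flat, exponential and truncated Gaussian masks with arbitrary phases. Here the exceptional value can be removed when $n,p\geq2$.

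**Theorem II.3.** *Let $n\ge2$, $p\ge2$, and let $W=mm^*$ be admissible. Then the conclusions of Theorem II.1 also hold for $K=2p$. In particular, for a two-dimensional periodic scan with $d\ge20\delta^3$, almost every object is determined up to a global phase if and only if $K>\sqrt2\,p$.*

*2) Partial coherence and detector blur:* Let $m$ be as above and $W_{ab}=m_a\overline{m_b}\,\gamma(a-b)$. This is admissible whenever $\gamma$ is positive definite and $\gamma(r)\ne0$ for $|r|<3p$, for instance when $\gamma$ is a Gaussian. A mixture $\sum_q m^{(q)}m^{(q)*}$ of finitely many modes [12] is admissible for almost every choice of modes on $\Omega$.

*3) Fly-scans:* Suppose the mask travels one shift length along the first axis during each exposure [13]. Let $m$ be supported on $[\delta_0]_0^n$, where $p$ divides $\delta_0\ge3p$. With weights $w_t>0$, the mutual intensity is

$$W_{ab}=\sum_{t=0}^{p}w_t\,m_{a-te_1}\overline{m_{b-te_1}},\qquad \Omega=[\delta_0+p]_0\times[\delta_0]_0^{n-1}.$$

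If $|a-b|<3p$, the term $t=\min\{p,a_1,b_1\}$ has both indices in $[\delta_0]_0^n$. Hence $W$ is admissible for every positive mask and for almost every complex mask.

## III. PROOFS

### A. Notation

Set $s(r):=\prod_{i}\frac{\sin(\pi r_i/K)}{\pi r_i/K}$, where a factor equals $1$ if $r_i=0$, and $Q_{ab}:=W_{ab}\,s(a-b)$. Admissibility gives two properties.

- **(Q1)** $Q_{aa}>0$, and $Q_{ab}=0$ if $a\ne b$ and $a\equiv b \pmod K$.
- **(Q2)** $Q_{ab}\ne0$ if $|a-b|<3p$ and no coordinate of $a-b$ is a nonzero multiple of $K$.

We treat $x$ and $\bar x$ as independent unknowns. For a pair $z=(u,v)$ of complex arrays and $c\in\mathbb Z_K^n$, define

$$Y_{\ell,c}(u,v):=\sum_{a,b\in\Omega,\ a-b\equiv c}Q_{ab}\,u_{a+\ell p}\,v_{b+\ell p}.$$

Write $Y_\ell=(Y_{\ell,c})_c$ and $Y=(Y_\ell)_\ell$. Integration in (I.2) gives

$$y_{\ell,j}(x)=K^{-n}\sum_c e^{-2\pi \mathrm i\langle j,c\rangle/K}\,Y_{\ell,c}(x,\bar x),$$

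so the data are equivalent to $Y(x,\bar x)$. The derivative of $Y_\ell$ at $z$ in the direction $h=(\dot u,\dot v)$ is the symmetric bilinear map

$$B_\ell(z,h):=Y_\ell(u,\dot v)+Y_\ell(\dot u,v),$$

with components $B_{\ell,c}$. The map $Y$ is invariant under the scaling $(u,v)\mapsto(tu,v/t)$, and $z^\sharp:=(u,-v)$ satisfies $B_\ell(z,z^\sharp)=0$.

A statement holds for *generic* $z$ if it holds on a nonempty Zariski open set. It then holds at $(x,\bar x)$ for almost every $x$, because a nonzero polynomial cannot vanish at all such pairs.

The *blocks* are the sets $\beta_k:=kp+[p]_0^n$. We order them coordinatewise in $k$ and call two blocks adjacent if their indices differ by a unit vector $e_i$. Each window is a union of blocks and has a least and a greatest block. A *lower set* in a box is a union of blocks that contains, with each block, all smaller blocks of the box. We write $\mathcal Z_S$ for the pairs supported on $S$, $z_S$ for the restriction of $z$ to $S$ extended by zero, and $\mathbf 1_a$ for the unit array at the point $a$.

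Except in Section III-D, we assume $K^n>2p^n$. Then $K>p$, so the points of a block are distinct modulo $K$, and $Q_{ab}\neq0$ for $|a-b|\le p$. This gives a third property.

- **(Q3)** If $b\in\Omega$ is within distance $p$ of every point of a block $\beta\subset\Omega$, then $Y_0(\cdot,\mathbf 1_b)$ and $Y_0(\mathbf 1_b,\cdot)$ are injective on $\mathbb C^\beta$. Such points $b$ exist in $\beta$ and in every block of $\Omega$ adjacent to $\beta$.

### B. Theorem II.1: the linearized problem

In this subsection we work on $\mathbb Z^n$. Each statement involves finitely many entries and also holds after translation by $p\mathbb Z^n$.

**Lemma III.1.** *Let $\beta$ be the least or the greatest block of $\Omega$. Then $B_0(z,\cdot)$ is injective on $\mathcal Z_\beta$ for generic $z\in\mathcal Z_{\Omega\setminus\beta}$, and also for generic $z\in\mathcal Z_\Omega$.*

*Proof.* It suffices to find one such $z\in\mathcal Z_{\Omega\setminus\beta}$. Reflecting $\Omega$ preserves (Q1) and (Q2), so let $\beta=\beta_0$.

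If $K>2p$, take $u=v=\mathbf 1_{pe_1}$. Then $\dot u_a$ appears only in the component $c=a-pe_1$, and $\dot v_a$ only in $c=pe_1-a$, with nonzero coefficients. The first coordinates of these indices lie in $[-p,-1]$ and $[1,p]$, respectively. Hence all $2p^n$ indices are distinct modulo $K$.

Let $K\le2p$, and regard the entries of $z$ as variables. In the matrix of the map, the entry in row $c$ and column $\dot u_a$ is

$$\sum_{b\in\Omega\setminus\beta,\ b\equiv a-c}Q_{ab}v_b .$$

For $c\ne0$ this is a nonzero linear form. Indeed, choose $b_i=a_i$ where $c_i=0$, and otherwise choose $b_i\in[p,p+K)$ with $b_i\equiv a_i-c_i$. Since $p+K\le3p$, we have $b\in\Omega\setminus\beta$, and $Q_{ab}\ne0$ by (Q2). The same holds for the columns $\dot v_a$. Each variable occurs at most once in each row and in each column.

There are $K^n-1\ge2p^n$ rows with $c\ne0$. Any $2p^n$ of them give a nonzero determinant, by the following induction, which is related to the acyclic matchings of [17]. If a variable $t$ occurs $r\ge1$ times in a square matrix with the stated properties, the coefficient of $t^r$ in the determinant is a nonzero constant times the complementary minor. That minor is empty or has the same properties. ∎

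Put $M:=4n\,\#\Omega$.

**Proposition III.2.** *For generic $z$ the following holds. If $B_\ell(z,h)=0$ whenever $p|\ell|\le M\delta$, then $B_0(z_S,h_S)=0$ for every lower set $S$ of $\Omega$.*

*Proof.* Consider the box tiled by the windows $\Omega+(k_1\delta_1,\dots,k_n\delta_n)$, $k\in\{0,\dots,M\}^n$. Let $P_0$ be the union of the tiles with some $k_i=0$, and call the other $M^n$ tiles inner. Since $(1+1/M)^n-1<2n/M$, we have

$$\dim\mathcal Z_{P_0}=2\,\#\Omega\,\big((M+1)^n-M^n\big)<M^n. \tag{III.1}$$

Let $P\supseteq P_0$ be a lower set of the box. Every window whose greatest block lies in $P\setminus P_0$ is contained in $P$. Let $\mathcal N_P(z)$ be the space of $h\in\mathcal Z_P$ with $B_\ell(z,h)=0$ for all these windows. It depends only on $z_P$. Denote its generic dimension by $\nu(P)$.

If $P\cup\beta$ is a lower set with one more block, then exactly one window is added, namely the one with greatest block $\beta$. By Lemma III.1, the restriction map

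$$\mathcal N_{P\cup\beta}(z)\to\mathcal N_P(z) \tag{III.2}$$

is generically injective. Hence $\nu$ is non-increasing.

Add the inner tiles to $P_0$ in lexicographic order. By (III.1), some tile $\Omega_*$ does not decrease $\nu$. Let $P_*$ be the union of $P_0$ and the earlier tiles, and let $B_*$ be the derivative belonging to the window $\Omega_*$. Between $P_*$ and $P_*\cup\Omega_*$, all maps (III.2) are generically bijective. We claim that, for every lower set $S$ of $\Omega_*$ and generic $z$,

$$B_*(z_S,h_S)=0\qquad\text{for all }h\in\mathcal N_{P_*\cup S}(z). \tag{III.3}$$

For $S=\Omega_*$ this holds by definition. Assume it for a lower set $S\cup\beta$ with one block more than $S$. Put $P=P_*\cup S$, and let $\Omega_\ell$ be the window with greatest block $\beta$. Fix a generic $z\in\mathcal Z_P$ and any $h\in\mathcal N_P(z)$. By bijectivity, for generic $\zeta\in\mathcal Z_\beta$ there is a unique $g(\zeta)\in\mathcal Z_\beta$ with

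$$B_\ell\big(z+\zeta,\;h+g(\zeta)\big)=0 .$$

Lemma III.1 also applies at $\zeta=0$. By Cramer's rule, $g$ is therefore a rational function that is regular at $0$, and the identity holds near $0$. By (Q1), its component $c=0$ has no cross terms between $P$ and $\beta$. It reads

$$B_{\ell,0}(z,h)+B_{\ell,0}(\zeta,g(\zeta))=0 .$$

The terms of first order in $\zeta$ give $B_{\ell,0}(\zeta,g(0))=0$ for all $\zeta$. This form is nondegenerate on $\mathcal Z_\beta$, so $g(0)=0$.

The induction hypothesis gives $B_*(z_S+\zeta,\,h_S+g(\zeta))=0$ for generic $\zeta$. Letting $\zeta\to0$ proves (III.3) for $S$.

All windows in the box are translates of $\Omega_*$ by at most $M\delta$. Translating $\Omega_*$ to $\Omega$ proves the proposition. ∎

Put $R:=M\delta+p^{n+1}$. This is a multiple of $p$, and $\delta\geq 3p$ implies $2R+4\delta\le R_0$.

**Proposition III.3.** *For generic $z$ the following holds. If $B_\ell(z,h)=0$ whenever $p|\ell|\le R$, then there is $\theta\in\mathbb C$ with $h=\theta z^\sharp$ on $\beta_0\cup\beta_{e_1}\cup\dots\cup\beta_{e_n}$.*

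*Proof.* We build a tree in $\mathbb Z^n$, starting from the vertex $0$. In each of $p^n$ rounds, choose a vertex $k$ with the largest coordinate sum and attach $k+e_1,\dots,k+e_n$ to it. All vertices satisfy $|k|\le p^n$. Proposition III.2 gives the equations

$$B_k(z_S,h_S)=0, \tag{III.4}$$

with $S=\beta_k$ for each vertex and $S=\beta_k\cup\beta_{k+e_i}$ for each edge.

Regard (III.4) as a linear system for $h$ on the blocks of the tree. It is solved by $z^\sharp$. By semicontinuity of rank, it suffices to find one $z$ for which its solution space has dimension at most one.

Call $k$ even or odd according to its coordinate sum. Set $v=0$ on even blocks and $u=0$ on odd blocks, and choose the remaining entries generically. Let $\xi_k$ be the nonzero half of $z$ on $\beta_k$, and $\dot\xi_k$ the corresponding half of $h$. By (Q3), the vertex equations say exactly that the other halves of $h$ vanish. The edge equations become

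$$C_i(\dot\xi_k,\xi_{k+e_i})+C_i(\xi_k,\dot\xi_{k+e_i})=0. \tag{III.5}$$

After translating $k$ to $0$ and possibly replacing $c$ by $-c$, the map $C_i$ is

$$C_i(\xi,\xi')_c=\sum_{a\in\beta_0,\ b\in\beta_{e_i},\ b-a\equiv c}q_{ab}\,\xi_a\xi'_b,$$

where $q_{ab}$ is $Q_{ab}$ or $Q_{ba}$, depending on the parity of $k$.

By (Q3), $C_i$ is injective in either argument when the other is generic. A solution on any of the intermediate trees is therefore determined by its value at any one vertex. The dimension of the solution space starts at $p^n$ and never increases. We show that it drops in every round that starts with dimension at least two.

Suppose it does not drop when we attach the neighbors of $k$. Then every old solution extends, for generic values of the new $\xi_{k+e_i}$. The old solutions do not depend on these values. By (III.5) and linearity, their values at $k$ lie in $V(\xi_k)$, where

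$$V(\xi):=\{\dot\xi:\ \operatorname{range}C_i(\dot\xi,\cdot)\subseteq\operatorname{range}C_i(\xi,\cdot)\ \text{ for all }i\}.$$

Thus $\dim V(\xi)\ge2$ for generic $\xi$.

Let $a^*=(p-1,\dots,p-1)$. By (Q3), all maps $C_i(\xi,\cdot)$ are injective for $\xi$ near $\mathbf 1_{a^*}$. There $V(\xi)$ is the kernel of a matrix depending continuously on $\xi$, so $\dim V(\mathbf 1_{a^*})\ge2$. Choose $\dot\xi\in V(\mathbf 1_{a^*})$ with $\dot\xi_a\ne0$ for some $a\ne a^*$, and choose $j$ with $a_j<p-1$.

Take $i\ne j$ if $n\ge2$, and $i=j$ if $n=1$. Put $b=a+pe_i+e_j\in\beta_{e_i}$. Then $q_{ab}\neq0$ by (Q2), where for $n=1$ we use $K>2p$. Hence $C_i(\dot\xi,\mathbf 1_b)$ is nonzero at $c=pe_i+e_j$.

On the other hand, the range of $C_i(\mathbf 1_{a^*},\cdot)$ is supported on the classes of $\beta_{e_i}-a^*$. These have $i$-th coordinate in $[1,p]$ and all other coordinates in $[1-p,0]$. They do not include $pe_i+e_j$, because $K>p$, and $K>2p$ if $n=1$. This is a contradiction. ∎

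### C. Theorem II.1: global uniqueness

Consider either a periodic scan with $d\ge R_0$, or the finite scan $\{\ell:p|\ell|\le R_0\}$ with $n\ge2$. We prove that, for generic $z=(u,v)$, every $z'=(u',v')$ with $Y(z')=Y(z)$ satisfies

$$u'_av'_b=u_av_b\qquad\text{for all }a,b\in\Omega. \tag{III.6}$$

*Step 1: A family of solutions.* Let $\mathcal Z$ be the space of all pairs and $X$ the Zariski closure of $Y(\mathcal Z)$. Choose a nonempty Zariski open set $G\subset\mathcal Z$ on which no entry vanishes, the derivative of $Y$ has rank $\dim X$, and the conclusions of Lemma III.1 and Proposition III.3 hold for all translates that fit into the scan. In the periodic case all translates fit, since $d\geq 2R+\delta$.

We use the theorem on the dimension of fibers [18]. For a dominant morphism of irreducible varieties, each component of a fiber has dimension at least the difference of the two dimensions, with equality over a nonempty open set. Apply it to $\mathcal Z$ and to the components of $\mathcal Z\setminus G$. For generic $z$, it shows that $G$ is dense in the fiber through $z$. Since (III.6) is a closed condition, we may assume $z'\in G$. We may also assume that $Y(z)$ is a smooth point of $X$.

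Then $Y$ is a submersion onto $X$ at $z'$. Hence there is a holomorphic map $f$, from a small polydisc around $0$ in $\mathcal Z_\Omega$ into $G$, with

$$f(0)=z',\qquad Y(f(\zeta))=Y(z+\zeta). \tag{III.7}$$

*Step 2: The family acts block by block.* Let the *inside* consist of the blocks $\beta_k$ with $p|k|<R+\delta$. In the periodic case, let the *shell* consist of all other blocks. In the finite case, let it consist of those with $R+\delta\le p|k|<R+2\delta$. In both cases the shell is connected under adjacency and has thickness at least $\delta$. Using the scaling invariance of $Y$, we arrange that one entry of $f$ in the shell is constant.

Take a block $\beta\subset\Omega$ and $h\in\mathcal Z_\beta$, and put $h'=f'(\zeta)h$. Differentiating (III.7) gives

$$B_\ell(f(\zeta),h')=0\qquad\text{whenever }\beta\not\subset\Omega_\ell. \tag{III.8}$$

Proposition III.3 applies around every block of the shell. By connectedness, $h'=\theta f(\zeta)^\sharp$ on the shell with a single $\theta$. Our normalization forces $\theta=0$.

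Suppose $h'$ does not vanish on the inside. Let $\gamma_-$ and $\gamma_+$ be the lexicographically first and last inside blocks on which it is nonzero. On the window with greatest block $\gamma_-$, the vector $h'$ is supported on $\gamma_-$. By Lemma III.1 and (III.8), this window contains $\beta$, so $\beta\le\gamma_-$. The window with least block $\gamma_+$ gives $\gamma_+\le\beta$ in the same way. Hence $\gamma_-=\gamma_+=\beta$.

Consequently, for each block $\beta\subset\Omega$, the restriction $f(\zeta)_\beta$ depends only on $\zeta_\beta$.

*Step 3: The family is affine on $\Omega$.* Let $A_\beta(\zeta_\beta)$ be the derivative of this restriction. For adjacent blocks $\beta,\gamma\subset\Omega$, a mixed second derivative of (III.7) gives

$$B_0\big(A_\beta(\zeta_\beta)h,\;A_\gamma(\zeta_\gamma)\tilde h\big)=B_0(h,\tilde h),\qquad h\in\mathcal Z_\beta,\ \tilde h\in\mathcal Z_\gamma .$$

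By (Q3), no nonzero $h\in\mathcal Z_\beta$ satisfies $B_0(h,\mathcal Z_\gamma)=0$. So all $A_\beta$ are invertible. Varying $\zeta_\beta$ with $\zeta_\gamma$ fixed then shows that $A_\beta$ is constant.

Thus $f(\zeta)=z'+A\zeta$ on $\Omega$, where $A$ is an invertible block-diagonal operator on $\mathcal Z_\Omega$. Comparing terms in (III.7) yields

$$B_0(Ah,A\tilde h)=B_0(h,\tilde h),\qquad B_0(z',Ah)=B_0(z,h) \tag{III.9}$$

for all $h,\tilde h\in\mathcal Z_\Omega$. The form $E:=B_{0,0}$ is nondegenerate by (Q1), so $z'_\Omega=Az_\Omega$.

*Step 4: Classification of $A$.* Define operators $L_c$ on $\mathcal Z_\Omega$ by $E(L_ch,\tilde h)=B_{0,c}(h,\tilde h)$. By (III.9), $A$ commutes with every $L_c$. In the basis $\mathbf 1_a^+=(\mathbf 1_a,0)$, $\mathbf 1_a^-=(0,\mathbf 1_a)$, we have

$$L_c\mathbf 1_a^+=\sum_{b\equiv a-c}\frac{Q_{ab}}{Q_{bb}}\mathbf 1_b^+,\qquad L_c\mathbf 1_a^-=\sum_{b\equiv a+c}\frac{Q_{ba}}{Q_{bb}}\mathbf 1_b^-. \tag{III.10}$$

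Give $\mathbf 1_a^\pm$ the sign $\pm$ and the degree $\pm a\in\mathbb Z_K^n$. Then $L_c$ preserves signs and lowers degrees by $c$. Decompose $A$ into components according to the input sign $\epsilon$, the output sign $\epsilon'$ and the change of degree $r$. Each component is block-diagonal and commutes with all $L_c$.

Let $T$ be a nonzero component. The points of a block are distinct modulo $K$, so $T$ maps each basis vector to a multiple of a basis vector. Its range is therefore spanned by basis vectors, and it is invariant under all $L_c$. Since $Q_{ab}\ne0$ for $|a-b|=1$, the range contains every basis vector of sign $\epsilon'$. It follows that

$$\epsilon\beta+r\equiv\epsilon'\beta\pmod K\qquad\text{for every block }\beta\subset\Omega. \tag{III.11}$$

An interval of length $p<K$ in $\mathbb Z_K$ determines its endpoints. If $\epsilon=\epsilon'$, then (III.11) gives $r=0$. So $T$ is diagonal, and by (III.10) it is a scalar on the vectors of sign $\epsilon$.

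If $\epsilon\ne\epsilon'$, then (III.11) gives $\epsilon' r_1\equiv2k_1p+p-1$ for every $\beta_k\subset\Omega$. Hence $K$ divides $2p$, which means $K=2p$. This value is excluded.

Therefore $A(u,v)=(tu,t'v)$ for scalars $t,t'$, and (III.9) gives $tt'=1$. This proves (III.6).

*Step 5: Conclusion.* Take $z=(x_0,\bar x_0)$ and $z'=(x,\bar x)$. For almost every $x_0$, (III.6) says that $xx^*=x_0x_0^*$ on $\Omega\times\Omega$. By translation, the same holds on every window in (a) and on every interior window in (b). Almost every $x_0$ has no zero entry, so the phases of overlapping windows agree. This proves both uniqueness statements.

For the error bound in (a), consider the quotient

$$\min_\theta\|x_0-e^{\mathrm i\theta}x\|_2\;\big/\;\|y(x)-y(x_0)\|_2$$

for $x$ outside the circle $\{e^{\mathrm i\theta}x_0\}$. By Proposition III.3, the real derivative of $y$ at almost every $x_0$ has kernel $\mathrm i\mathbb Rx_0$. So the quotient is bounded near the circle. By uniqueness, it is bounded on compact sets away from the circle. It tends to zero at infinity, because

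$$\sum_{\ell,j}y_{\ell,j}(x)=\sum_\ell\sum_{a\in\Omega}W_{aa}|x_{a+\ell p}|^2$$

is a positive definite quadratic form. This also shows that (I.3) has a solution. Every solution satisfies $\|y(x)-y(x_0)\|_2\le2\|\eta\|_2$, and the bound follows. ∎

### D. Theorem II.2

In the periodic case, let $U=\mathbb Z_d^n$. The number of real unknowns exceeds the number of measurements by $(2p^n-K^n)(d/p)^n\ge2$.

For a cube of $N^n$ positions, let $U$ be the union of the interior windows. It carries $(2p^n+o(1))N^n$ real unknowns, while there are $K^nN^n$ measurements. The excess is again at least two for large $N$.

The derivative of $y$ with respect to the entries in $U$ has locally constant rank at almost every $x_0$. Keep all other entries fixed. By the constant rank theorem, the objects with data $y(x_0)$ then contain a manifold of dimension at least two. The phase multiples of $x_0|_U$ form only a circle. ∎

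### E. Theorem II.3

For $n\geq2$, the value $K=2p$ satisfies $K^n>2p^n$. The assumption $K\ne2p$ was used only in Step 4, to exclude a nonzero component $T$ with $\epsilon\ne\epsilon'$.

Suppose such a component exists. By (III.11), $T\mathbf 1_a^\epsilon=\mu_a\mathbf 1_{\sigma a}^{\epsilon'}$ with all $\mu_a\ne0$, where $\sigma$ reflects each block about its center. By (III.10), commutation with $\sum_cL_c$ says that $Q_{\sigma b,\sigma a}$ equals $Q_{ab}$ times a function of $a$ and a function of $b$. Since $Q_{ab}=m_a\overline{m_b}\,s(a-b)$, there are nonzero numbers $\alpha_a,\alpha'_b$ with

$$s(\sigma b-\sigma a)=\alpha_a\alpha'_b\,s(a-b),\qquad a,b\in\Omega.$$

Within one block we have $\sigma b-\sigma a=a-b$ and $s(a-b)\ne0$. So $\alpha$ and $\alpha'$ are constant on each block.

Now take $a\in\beta_0$ and $b=a+je_1\in\beta_{e_1}$, which is possible for each $j=1,\dots,2p-1$. Then $\sigma b-\sigma a=(2p-j)e_1$, and

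$$\alpha_a\alpha'_b=\frac{s((2p-j)e_1)}{s(je_1)}=\frac{j}{2p-j}.$$

For $p\ge2$ this is not constant, a contradiction. The last assertion of the theorem follows together with Theorems II.1 and II.2. ∎

## IV. CONCLUSIONS AND FURTHER STEPS

For admissible illuminations, large scans and $K\neq2p$, the inequality $K^n>2p^n$ is the exact condition under which integrating pixels determine almost every object. Within this class, the threshold is unaffected by the size of the illumination, by partial coherence and by motion during the exposure.

Several questions remain open. Our size requirement $R_0$ grows like $\delta^{n+1}$ and exceeds the fields of view of typical experiments. The proof uses the corners of a rectangular support and does not cover round apertures. The borderline case $n=1$, $K=2p$ is not classified. Finally, the stability constant is not explicit, and we do not know an efficient algorithm that works down to the threshold.

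## REFERENCES

[1] O. MELNYK, F. FILBIR, F. KRAHMER *Phase retrieval from local correlation measurements with fixed shift length.* Sampling Theory and Applications (SampTA) (2019).

[2] M. A. IWEN, A. VISWANATHAN, Y. WANG *Fast phase retrieval from local correlation measurements.* SIAM Journal on Imaging Sciences **9(4)** (2016), pp. 1655–1688.

[3] M. A. IWEN, B. PRESKITT, R. SAAB, A. VISWANATHAN *Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization.* arXiv:1612.01182 (2016).

[4] B. PRESKITT, R. SAAB *Admissible measurements and robust algorithms for ptychography.* arXiv:1910.03027 (2019).

[5] K. JAGANATHAN, Y. C. ELDAR, B. HASSIBI *STFT phase retrieval: uniqueness guarantees and recovery algorithms.* IEEE Journal of Selected Topics in Signal Processing **10(4)** (2016), pp. 770–781.

[6] P. CHEN, A. FANNJIANG *Coded aperture ptychography: uniqueness and reconstruction.* arXiv:1709.01984 (2017).

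[7] T. BENDORY, C.-Y. CHENG, D. EDIDIN *Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform.* arXiv:2112.02836 (2021).

[8] M. HUANG, Y. RONG, Y. WANG, Z. XU *Almost everywhere generalized phase retrieval.* arXiv:1909.08874 (2019).

[9] Z. XU *The minimum number of measurements for almost-everywhere complex phase retrieval.* arXiv:2608.15003 (2026).

[10] T. B. EDO, D. J. BATEY, A. M. MAIDEN, et al. *Sampling in x-ray ptychography.* Physical Review A **87** (2013), 053850.

[11] D. J. BATEY, T. B. EDO, et al. *Reciprocal-space up-sampling from real-space oversampling in x-ray ptychography.* Physical Review A **89** (2014), 043812.

[12] P. THIBAULT, A. MENZEL *Reconstructing state mixtures from diffraction measurements.* Nature **494** (2013), pp. 68–71.

[13] P. M. PELZ, M. GUIZAR-SICAIROS, P. THIBAULT, et al. *On-the-fly scans for X-ray ptychography.* Applied Physics Letters **105** (2014), 251101.

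[14] S. H. NAWAB, T. F. QUATIERI, J. S. LIM *Signal reconstruction from short-time Fourier transform magnitude.* IEEE Transactions on Acoustics, Speech, and Signal Processing **31(4)** (1983), pp. 986–998.

[15] E. F. MOORE *Machine models of self-reproduction.* Proceedings of Symposia in Applied Mathematics **14** (1962), pp. 17–33.

[16] R. CONNELLY *Generic global rigidity.* Discrete & Computational Geometry **33** (2005), pp. 549–563.

[17] C. K. FAN, J. LOSONCZY *Matchings and canonical forms for symmetric tensors.* Advances in Mathematics **117** (1996), pp. 228–238.

[18] I. R. SHAFAREVICH *Basic Algebraic Geometry 1.* Third edition, Springer (2013).
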